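# On Measuring and Learning Where to Attend Without Location Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attention model is called interpretable when it attends to the segments that determine the label. Checking this is thought to require annotations of those segments. We show that it does not in selective dependence classification, where $k$ foreground segments are hidden among $m-k$ i.i.d. background segments. With both distributions unknown and arbitrary, the attention that a black-box model places on the true foreground can always be estimated without location labels if and only if $m\ge 2k+1$. For fixed $k$, accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-(4k+2)})$ examples for short inputs and $\Theta(\varepsilon^{-(2k+2)})$ for long inputs. The constants do not depend on the dimension, the number of segments or the model. For $k=1$ we find the minimax rate for every $m$, through an exact identity obtained by exchanging segments between examples. The identity also gives a loss whose gradient flow follows the trajectory of location-supervised training, and an unbiased estimate of the supervised gradient that makes two calls to the classifier.

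## 1 Introduction

Attention models are trained to predict a label and are then read as statements about where the evidence lies. The two can come apart, since an accurate model may attend to the wrong segments [2]. Vashisht and Ramaswamy [1] therefore propose a different design goal: to maximise the fraction of inputs that are both classified and localised confidently and correctly. They call this the strongly accurate interpretable fraction (SAIF). They pursue it indirectly, by comparing the dynamics of the soft, hard and marginal likelihood losses, and they note that measuring it needs the true locations.

We ask whether it can be measured, and optimised, without them. A prediction loss cannot settle this, because models of equal accuracy can attend to different places. The information comes instead from the fact that the foreground is scarce. If it is in one part of an input, it is absent from the rest.

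**Contributions:** We work in the generative model of [1, 2], extended to $k$ dependent foreground segments and to class-dependent backgrounds. Theorem 1 gives the exact threshold $m\ge 2k+1$ for estimating foreground attention without location labels, and the optimal exponents for short and long inputs. It also gives the minimax rate, for all $k$ and $m$, for estimating a model's output once its true foreground is erased. We make no separability or realisability assumption. It follows that SAIF can be maximised over any finite family of models (Corollary 2). For $k=1$ we introduce *crossover* losses and show that they reproduce location-supervised learning dynamics for any smooth architecture (Theorems 3–5).

**Related Work:** Whether attention explains predictions has been debated empirically [3, 4], and accurate models with misleading maps are constructed in [2, 5]. Agreement with the true evidence is usually scored against annotated rationales [6]. Metrics that avoid annotations, such as those in [7], measure faithfulness to the model, which is a different quantity.

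The closest work is unsupervised risk estimation [8, 9]. Steinhardt and Liang [9] estimate a risk and its gradient from unlabelled data. They use three conditionally independent views, a loss that decomposes over the views and a full-rank condition, and their sample size grows with the number of latent values. Here there are $\binom mk$ latent values, the model may couple all segments, and no rank condition is available. The use of a seed model in Section 5 follows [9] and co-training [10]. Independence within bags is used in multiple-instance learning [11], where negative bags supply pure background. We have no such bags.

A mixture of $K$ arbitrary distributions is identifiable from groups of $2K-1$ samples [12], and parametric $K$-mixtures have worst-case rate $n^{-1/(4K-2)}$ [13]. Our threshold and first exponent match these at $K=k+1$, although our model is not such a mixture. Moving objects between images has been used to train segmentation networks [14]. The anticorrelation behind Theorem 3 is the one used to detect single photons at a beam splitter [15].

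## 2 Data Model and Measures of Interpretability

In this section, we define the data model and the two quantities to be estimated.

### 2.1 Selective Dependence Classification

A *mosaic* $\mathbf X=(\mathbf x_1,\dots,\mathbf x_m)$ has segments in a measurable space $\mathcal X$, such as $\mathbb R^d$. Its label is $Y\in[C]$. Fix $1\le k<m$.

**Assumption 1.** *Given $Y=y$, the hidden set $Z$ is a uniformly random $k$-subset of $[m]$. The foreground segments $(\mathbf x_j)_{j\in Z}$ are a draw from a law $Q_y$ on $\mathcal X^k$, placed in uniformly random order. The other segments are i.i.d. from a law $b_y$. The set $Z$, the foreground draw and the background draws are independent.*

The laws $Q_y$ and $b_y$ are unknown and arbitrary. The selective dependence classification (SDC) model of [1, 2] is the case $k=1$ with a background common to all classes. When $b_y$ varies with $y$, the label may be predictable from the background alone.

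We treat one class at a time and drop $y$ from the notation. The data are $n$ independent mosaics of that class, and $Z$ is never observed. We write $\mu F=\int F\,d\mu$, and $\mu^m$ for a product measure. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $k$.

### 2.2 Attention and Erasure Scores

An *attention score* is a measurable map $h:\mathcal X^m\to[0,1]^m$ with $\sum_jh_j\le1$. Its foreground attention and its contrast are
$$
\theta(h)=\mathbf E\sum_{j\in Z}h_j(\mathbf X),\qquad 
\kappa(h)=\mathbf E\Big[\sum_{j\in Z}h_j(\mathbf X)-\frac{k}{m-k}\sum_{j\notin Z}h_j(\mathbf X)\Big].
$$
They are related by
$$
\theta(h)=\Big(1-\frac km\Big)\kappa(h)+\frac km\,\mathbf E\sum_jh_j(\mathbf X). \tag{1}
$$
The last term does not involve $Z$, so the difficulty lies in $\kappa(h)$.

Consider any model with attention vector $\mathbf a(\mathbf X)$ and score $s_y(\mathbf X)$ for the true class.

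- For $h=\mathbf a$, $\theta(h)$ is the mean attention on the foreground.
- For $k=1$ and $h_j=\mathbf 1[a_j>\max_{i\ne j}a_i]$, it is the measure FT of [2].
- For $k=1$ and $h_j=\mathbf 1[a_j>0.8,\ s_y>0.8]$, it is the SAIF of [1].

For a measurable $F:\mathcal X^m\to[-1,1]$, the *erasure score* is $b^mF$. This is the mean of $F$ after the true foreground is replaced by fresh background. With $F=s_y$ it measures how much of the prediction survives without the evidence, in the spirit of [6].

## 3 Estimating Interpretability Without Location Labels

In this section, we state the main theorem. All proofs are in the appendix.

### 3.1 Minimax Rates

Define the minimax risks
$$
\mathcal R^{\rm att}_k(n,m)=\sup_{\mathcal X,h}\inf_{\hat\theta}\sup_{b,Q}\mathbf E|\hat\theta-\theta(h)|,\qquad
\mathcal R^{\rm era}_k(n,m)=\sup_{\mathcal X,F}\inf_{\hat\theta}\sup_{b,Q}\mathbf E|\hat\theta-b^mF|,
$$
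where $\hat\theta$ ranges over randomised estimators based on $n$ mosaics. Put
$$
\rho_k(n,x)=\min\Big\{n^{-1/(4k+2)},\ n^{-1/(2k+2)}+\frac1x\Big\}.
$$

**Theorem 1.** *Let Assumption 1 hold.*

1. *If $k<m\le2k$, both risks are $\gtrsim1$ for every $n$.*
2. *If $m\ge2k+1$, then*
$$
\mathcal R^{\rm era}_k(n,m)\asymp\rho_k(n,\sqrt m),\qquad
\rho_k(n,m)\lesssim\mathcal R^{\rm att}_k(n,m)\lesssim\rho_k(n,\sqrt m).
$$
3. *If $k=1$ and $m\ge3$, then $\mathcal R^{\rm att}_1(n,m)\asymp\min\{n^{-1/6},\ n^{-1/4}+1/m\}$.*

We make the following observations.

- Estimating foreground attention to error $\varepsilon$ takes $\Theta(\varepsilon^{-(4k+2)})$ mosaics when $2k+1\le m\le c_k/\varepsilon$. It takes $\Theta(\varepsilon^{-(2k+2)})$ when $m\ge C_k/\varepsilon^2$. Adding background segments therefore makes the worst case easier.
- The estimators only evaluate $h$ or $F$ on mosaics assembled from observed segments. The rate $n^{-1/(4k+2)}$ is attained with $n^{O(k)}$ evaluations and a linear program of that size. Part 3 needs at most $2n$ evaluations.
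- An upper bound on the foreground size suffices. A smaller foreground can be padded to size $k$ with random background positions. This leaves the erasure score unchanged and changes $\theta(h)$ by at most $k/m$.

### 3.2 Explanation for the Rates

Let $\varphi$ be a bounded function of one segment, with background mean $t$. Any $k+1$ segments include a background segment, so
$$
\mathbf E\prod_{i\le l}(\varphi(\mathbf x_i)-t)=0\qquad\text{for every } l>k.
$$
These are polynomial equations for $t$ with observable coefficients. Those with $l\le2k+1$ determine $t$, and a candidate at distance $\Delta$ violates one of them by at least a constant times $\Delta^{2k+1}$. This gives the first exponent.

For long inputs, positivity gives more. A candidate that underestimates the expected number of some feature in the background by $\varepsilon$ must assign the surplus to the foreground. With probability about $\varepsilon^{k+1}$, the surplus has more than $k$ elements and does not fit. This gives the second exponent.

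The remaining work is to pass from functions of one segment to arbitrary functions of all $m$ segments, with no loss in $m$ or in the exponent. Appendices A.2 and A.3 do this.

### 3.3 Selecting the Most Interpretable Model

Let $\mathcal H$ be a finite family of models, each of which supplies an attention score $h^y$ for every class $y$. Define the value of a model as $\frac1C\sum_y\theta_y(h^y)$.

**Corollary 2.** *Let $m\ge2k+1$. Suppose there are $n\ge K=\lceil8\log(C|\mathcal H|/\delta)\rceil$ mosaics per class. Without location labels, one can select a model whose value, with probability at least $1-\delta$, is within $O(\rho_k(\lfloor n/K\rfloor,\sqrt m))$ of the best in $\mathcal H$. For $k=1$, $\sqrt m$ can be replaced by $m$.*

In SDC with $m\ge3$, SAIF can thus be maximised to within $\varepsilon$ from $O(\varepsilon^{-6}\log(C|\mathcal H|/\delta))$ mosaics per class. The exponent drops to $4$ when $m$ exceeds a constant times $1/\varepsilon$.

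## 4 The Single Foreground Setting

In this section and the next, $k=1$. The estimators then have a closed form that can be differentiated.

### 4.1 Crossover identities

Let $r\in\{2,3\}$, $m\ge r$ and $q=\lfloor m/r\rfloor$. Take $r$ independent mosaics, called *parents*, and form $r$ *children* $\mathbf U_1,\dots,\mathbf U_r$ as follows.

1. Parent $p$ splits its segments uniformly at random. It sends $q$ to each child $c\ne p$ and the rest to child $p$.
2. Each child shuffles its $m$ segments independently.
3. In child $c$, position $j$ gets weight $\omega^c_j=\frac{(r-1)q}{m-(r-1)q}$ if its segment came from parent $c$, and weight $\omega^c_j=-1$ otherwise.

Put $S_c(h)=\sum_j\omega_j^c\,h_j(\mathbf U_c)$. For $r=2$ and $r=3$ respectively, define
$$
T_2(h,h')=\frac{S_1(h)S_2(h')}{2(q/m)^2},\qquad T_3(h)=\frac{S_1(h)S_2(h)S_3(h)}{12(q/m)^3}.
$$

**Theorem 3.** *For all attention scores $h,h'$ and all $b,Q$,*
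$$
\mathbf E\,T_2(h,h')=\kappa(h)\kappa(h'),\qquad \mathbf E\,T_3(h)=\kappa(h)^3 .
$$
*Moreover, $|T_2|\le9/2$ and $|T_3|\le84$.*

For example, let $m$ be even, and suppose a model points at one segment, which is the foreground with probability $\theta$. Exchange half the segments of two mosaics and let the model point in each child. The two chosen segments come from different parents with probability exactly
$$
\frac12+\frac14\Big(\frac{m\theta-1}{m-1}\Big)^2 .
$$

### 4.2 Gradient flow trajectory for the crossover loss

Call a family $h^{\boldsymbol u}$ *smooth* if it is twice continuously differentiable in $\boldsymbol u\in\mathbb R^D$, with first and second derivatives bounded uniformly in $\mathbf X$ on compact sets of $\boldsymbol u$. For a smooth family of attention vectors $\mathbf a^{\boldsymbol u}$, with $\sum_ja_j^{\boldsymbol u}=1$, define
$$
J(\boldsymbol u)=\mathbf E\,a^{\boldsymbol u}_Z(\mathbf X),\qquad L^{\rm XO}(\boldsymbol u)=-\mathbf E\,T_3(\mathbf a^{\boldsymbol u}).
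$$
The objective $J$ uses the true location. The crossover loss $L^{\rm XO}$ uses neither the location nor a classifier. When the background is common to all classes, the classes can be pooled, and it needs no class labels either.

**Theorem 4.** *Let $m\ge3$ and $J(\boldsymbol u_0)>1/m$. Let $\boldsymbol u^{\rm sup}$ be the gradient ascent flow of $J$ and $\boldsymbol u^{\rm XO}$ the gradient descent flow of $L^{\rm XO}$, both started at $\boldsymbol u_0$. Then*
$$
\boldsymbol u^{\rm XO}(t)=\boldsymbol u^{\rm sup}(\tau(t)),\qquad \tau(0)=0,\qquad 3\kappa(\mathbf a^{\boldsymbol u_0})^2\le\tau'(t)\le\tfrac92 .
$$

From any start that is better than chance, the two flows visit the same models in the same order. Every convergence guarantee for the supervised flow transfers to the crossover flow.

## 5 A Hybrid Crossover Paradigm

The hybrid method of [1] uses a soft attention model to initialise hard attention. We use an earlier model as a frozen *seed* $h^0$. It need only beat chance on the class at hand, meaning that $\kappa_0=\kappa(h^0)>0$.

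For a smooth family $h^{\boldsymbol u}$ and a mosaic $\mathbf X$, define
$$
G(\boldsymbol u)=\frac1m\sum_jh^{\boldsymbol u}_j(\mathbf X)+\frac{m-1}{m\,\kappa_0}\,T_2(h^{\boldsymbol u},h^0).
$$
The main example is the focus-classify model of [1], with focus network $f$, classifier $\mathbf g$ and softmax $\sigma$:
$$
h_j^{\boldsymbol u}(\mathbf X)=a_j\,\sigma_y(\mathbf g(\mathbf x_j)),\qquad \mathbf a=\sigma(f(\mathbf x_1),\dots,f(\mathbf x_m)). \tag{2}
$$
Here $\theta(h^{\boldsymbol u})$ is the probability that the sampled segment is the foreground and the sampled label is correct.

**Theorem 5.** *Let $\kappa_0>0$.*

1. *$\mathbf E\,\nabla G(\boldsymbol u)=\nabla\theta(h^{\boldsymbol u})$ for every $\boldsymbol u$.*
2. *For the model (2), suppose the parameter gradients of $f(\mathbf x)$ and $\sigma_y(\mathbf g(\mathbf x))$ have norm at most $\Gamma$. Given $\kappa_0$, there is an unbiased estimate of $\nabla\theta(h^{\boldsymbol u})$ that has norm at most $15\Gamma/\kappa_0$ and evaluates $\mathbf g$ on only two segments.*
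3. *From $n$ mosaics, $\kappa_0$ can be estimated with mean error $O(\kappa_0^{-1}n^{-1/2})$, and any $\theta(h)$ with mean error $O(\kappa_0^{-2}n^{-1/2})$.*

The mistakes of the seed add variance but no bias, so the trained model is not pulled towards them. Replacing $\kappa_0$ by an estimate only rescales the second term of $G$.

## 6 Conclusion

In selective dependence classification with $m\ge2k+1$, unannotated examples determine whether a model attends to the true foreground, at a cost that does not grow with the input length. With one foreground segment, they also supply the gradients that location labels would.

Several limits remain. For $k\ge2$ and $m$ between about $1/\varepsilon$ and $1/\varepsilon^2$, our bounds for attention scores do not match, and we have not made the long-input estimator run in polynomial time for $k\ge2$. Theorems 4 and 5 reproduce supervised training, including any local optima it has. Finally, the i.i.d. background is an idealisation inherited from [1, 2]. Some such restriction is necessary: if every input contains one object and one watermark, and the watermark counts as background, the data cannot say which is which.

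## A Appendix

In the upper bounds we assume that $n$ exceeds a constant, since the claims are otherwise trivial. Splitting the data into a constant number of batches changes only constants. Lemmas 8 and 9 give the upper bounds in Theorem 1(2). Appendix A.4 gives all the lower bounds, and Appendix A.5 gives the upper bound in Theorem 1(3).

### A.1 Estimating One Background Mean

**Lemma 6.** *Let $R\ge2k+1$, and let $z\in[0,1]^R$ be a random vector with a hidden set of $k$ marked coordinates. Suppose that, given the marked set and the marked values, the other coordinates are i.i.d. from a fixed law with mean $t$ and second moment $v$. There are estimators, based on $n$ independent copies of $z$, such that*

*(a) $\mathbf E|\hat t-t|\lesssim n^{-1/(4k+2)}$ when $R=2k+1$;*

*(b) $R\,\mathbf E|\hat t-t|\lesssim\big(n^{-1/(2k+2)}+R^{-1/2}\big)\sqrt{1+Rv}$ for every $R\ge2k+1$.*

*Proof:* Let $e_l$ be the elementary symmetric polynomial of degree $l$. Put $M_l(s)=\mathbf E\,e_l(z_1-s,\dots,z_R-s)$, and let $\hat M_l(s)$ be the corresponding sample mean. Every set of more than $k$ coordinates contains an unmarked one, so $M_l(t)=0$ for $l>k$.

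Write $\xi_j=\hat M_j(t)-M_j(t)$ and $\Delta=t-s$. Expanding around $t$ gives
$$
\hat M_l(s)-M_l(s)=\sum_{j=1}^l\binom{R-j}{l-j}\Delta^{l-j}\xi_j . \tag{3}
$$
Split $e_j(z-t)=\sum_ie_i(\text{marked})\,e_{j-i}(\text{unmarked})$. The first factor is at most $\binom ki$ in absolute value. The second is a sum of orthogonal products and has second moment at most $(Rv)^{j-i}$. Hence
$$
\mathbf E\,\xi_j^2\lesssim(1+Rv)^j/n\qquad(j\le2k+1). \tag{4}
$$

(a) Since $\Delta=(z_i-s)-(z_i-t)$ for every $i$,
$$
\Delta^{2k+1}=\sum_{A\subseteq[R]}(-1)^{|A|}\prod_{i\in A}(z_i-t)\prod_{i\notin A}(z_i-s).
$$
The terms with $|A|>k$ have mean zero. In the other terms substitute $z_i-t=(z_i-s)-\Delta$. Their sum becomes a symmetric multilinear polynomial in the $z_i-s$, with bounded coefficients, all of whose monomials have degree at least $k+1$. Thus, for $s\in[0,1]$,
$$
|t-s|^{2k+1}\lesssim\max_{k<l\le R}|M_l(s)|.
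$$
Let $\hat t$ minimise $\max_{k<l\le R}|\hat M_l(s)|$ over $s\in\{0,\frac1n,\dots,1\}$. Comparing with the grid point nearest to $t$ and using (3), we get $|\hat t-t|^{2k+1}\lesssim1/n+\max_j|\xi_j|$. Now apply (4) and Jensen's inequality.

(b) Put $\gamma=1/((k+1)(2k+1))$. We first show that
$$
M_{k+1}(s)\ge\tfrac12(\gamma R\Delta)^{k+1}\qquad\text{if } 0\le s<t\text{ and }\gamma R\Delta\ge4kt. \tag{5}
$$
The number $M_{k+1}(s)$ is the coefficient of $u^{k+1}$ in
$$
\mathbf E\sum_{A\subseteq\text{marked}}\Big(\prod_{i\in A}z_i\Big)u^{|A|}(1-su)^{k-|A|}(1+\Delta u)^{R-k}.
$$
Let $c_l=\binom{R-k}{l}\Delta^l$. For $1\le l\le k+1$,
$$
\frac{c_l}{c_{l-1}}\ge\frac{(R-2k)\Delta}{k+1}\ge\gamma R\Delta\ge4ks .
$$
So for $j\le k$ and $l\le k+1$, the coefficient of $u^l$ in $(1-su)^j(1+\Delta u)^{R-k}$ is at least $c_l\big(2-(1+\frac1{4k})^k\big)\ge c_l/2$. Every $A$ therefore contributes a nonnegative amount, and $A=\emptyset$ contributes at least $c_{k+1}/2$. This proves (5).

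Let $\hat t$ be the smallest minimiser over $[0,1]$ of
$$
\big(\hat M_{k+1}(s)\big)_+^{1/(k+1)}+\gamma Rs/4 .
$$
Put $\Xi=\max_{1\le j\le k+1}|\xi_j|^{1/j}$ and $\Delta=t-\hat t$. Comparison with $s=t$ gives
$$
\big(\hat M_{k+1}(\hat t)\big)_+^{1/(k+1)}\le\Xi+\gamma R\Delta/4. \tag{6}
$$
If $\Delta\le0$, then (6) gives $R|\Delta|\le4\Xi/\gamma$. Suppose instead that $\Delta>0$, that $\gamma R\Delta\ge4kt$ and that $R\Delta\ge4(k+1)\gamma^{-(k+1)}\Xi$. By (3) and (5),
$$
\hat M_{k+1}(\hat t)\ge\tfrac12(\gamma R\Delta)^{k+1}-\sum_{j=1}^{k+1}(R\Delta)^{k+1-j}\Xi^j\ge\tfrac14(\gamma R\Delta)^{k+1}\ge(\gamma R\Delta/2)^{k+1}.
$$
Then (6) again gives $R\Delta\le4\Xi/\gamma$. In every case, therefore, $R|\Delta|\lesssim t+\Xi$. Finally, $t\le\sqrt v\le R^{-1/2}\sqrt{1+Rv}$, and (4) gives $\mathbf E\,\Xi\lesssim n^{-1/(2k+2)}\sqrt{1+Rv}$. $\square$

### A.2 Estimating Erasure Scores

The next lemma is the second-moment bound for uniformly stable algorithms [16]. We include its proof.

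**Lemma 7.** *Let $x_1,\dots,x_N$ be i.i.d. from $\beta$. Let $\varphi$ be a function that depends on this sample, satisfies $|\varphi|\le4$, and changes by at most $\eta$ in supremum norm when one sample point is replaced. Then*
$$
\mathbf E\Big|\frac1N\sum_i\varphi(x_i)-\beta\varphi\Big|\lesssim\eta+N^{-1/2}.
$$

*Proof:* Let $\mathbf E_i$ average over $x_i$. The function $\varphi^i=\mathbf E_i\varphi$ does not depend on $x_i$ and is within $\eta$ of $\varphi$. Put $g_i=\varphi^i(x_i)-\beta\varphi^i$. Then $\mathbf E_ig_i=0$, and replacing $x_j$ for $j\neq i$ changes $g_i$ by at most $2\eta$. Hence
$$
\mathbf E\,g_ig_j=\mathbf E\,(g_i-\mathbf E_jg_i)(g_j-\mathbf E_ig_j)\le4\eta^2\qquad(i\ne j).
$$
So $\frac1N\sum_ig_i$ has second moment at most $4\eta^2+64/N$. It differs from the quantity in the lemma by at most $2\eta$. $\square$

**Lemma 8.** *If $m\ge2k+1$, then $\mathcal R_k^{\rm era}(n,m)\lesssim\rho_k(n,\sqrt m)$.*

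*Proof:* We use two batches of $n$ mosaics and an integer $R$, chosen below, with $2k+1\le R\le m$ and $R\lesssim n$.

*Step 1: blocks.* From each mosaic take $R$ disjoint blocks of $\ell=\lfloor m/R\rfloor$ consecutive segments. Put $\beta=b^\ell$ and $L=2R$. Since $L\ell\ge m$, we may regard $F$ as a function of $L$ blocks that ignores the surplus segments. The target is then $\beta^LF$.

For the analysis, mark exactly $k$ blocks of each mosaic, including all those that meet $Z$, by a fixed rule depending on $Z$. Given $Z$ and the marked blocks, the other blocks are i.i.d. from $\beta$.

The $N=nR$ blocks of the first batch form the *pool*. Equal blocks with different indices count as different elements. Let $\mu$ be uniform on the pool, and let $\beta_n$ be uniform on its $N_0=n(R-k)\ge N/2$ unmarked blocks. The unknown $\beta_n$ lies in the known polytope
$$
\mathcal N=\Big\{\text{probability measures }\nu\text{ on the pool with }\nu\le\tfrac{R}{R-k}\,\mu\Big\}.
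$$
Expand $(\beta_n^LF-\beta^LF)^2$ as an average over $2L$ indices. Terms with distinct indices have mean zero, and the others form a fraction at most $2L^2/N_0$. Hence
$$
\mathbf E|\beta_n^LF-\beta^LF|\lesssim\sqrt{R/n}. \tag{7}
$$

*Step 2: test functions.* Let $\tilde F(w_1,\dots,w_L)$ be the mean of $F$ when each argument is independently kept with probability $1/2$ and otherwise replaced by a draw from $\mu$. For $i\in[L]$ and a tuple $w$ of pool elements, define
$$
\psi_{i,w}(x)=\tilde F(w_1,\dots,w_{i-1},x,w_{i+1},\dots,w_L).
$$
Let $\mathbf E_w$ average over $w\sim\mu^L$. For $\nu\in\mathcal N$ we have $\nu^LF=(2\nu-\mu)^L\tilde F$. The signed measure $2\nu-\mu$ satisfies $|2\nu-\mu|\le(1+\frac{2k}{R-k})\mu$, and $(1+\frac{2k}{R-k})^L\le e^{8k}$. Replacing one factor at a time gives, for $\nu,\nu'\in\mathcal N$,
$$
|\nu^LF-\nu'^LF|\le2e^{8k}\sum_{i=1}^L\mathbf E_w|(\nu-\nu')\psi_{i,w}|. \tag{8}
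$$
Let $F=\sum_{S\subseteq[L]}F_S$ be the orthogonal (Hoeffding) decomposition under $\mu^L$ [17, Chapter 8]. Then $\tilde F=\sum_S2^{-|S|}F_S$, so
$$
\sum_i\mathbf E_w\operatorname{Var}_\mu\psi_{i,w}=\sum_S|S|\,4^{-|S|}\|F_S\|_2^2\le1. \tag{9}
$$

*Step 3: the estimator.* Condition on the pool. For $\psi=\psi_{i,w}$, the functions $\varphi^\pm=(\psi-\mu\psi)_\pm/2$ take values in $[0,1]$. Evaluate them on the blocks of the second batch and apply Lemma 6, obtaining $\hat t^\pm$. Then
$$
\tau_{i,w}=\mu\psi+2(\hat t^+-\hat t^-)
$$
estimates $\beta\psi_{i,w}$. Let $\hat\nu$ minimise
$$
D(\nu)=\sum_i\mathbf E_w|\nu\psi_{i,w}-\tau_{i,w}|
$$
over $\mathcal N$. This is a linear program. The estimate is $\hat\nu^LF$. By (8) and minimality,
$$
|\hat\nu^LF-\beta_n^LF|\le4e^{8k}D(\beta_n). \tag{10}
$$

*Step 4: the tests do not overfit the pool.* Fix $i$ and the indices in $w$. Condition on the sets $Z$, the marked blocks and the blocks indexed by $w$. For $n\ge8$, at least $N_0-L\ge N_0/2$ unmarked blocks remain, and they are i.i.d. from $\beta$. The blocks indexed by $w$ have $\beta_n$-mass at most $4/n$.

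Replacing one remaining block changes $\psi=\psi_{i,w}$ by at most $2L/N=4/n$, because the draws from $\mu$ hit that block with probability at most $L/N$. It therefore changes $\mu\psi$ and $(\psi-\mu\psi)^2$ by $O(1/n)$. Lemma 7 gives
$$
\mathbf E|\beta_n\varphi-\beta\varphi|\lesssim\frac1n+\frac1{\sqrt{nR}}\lesssim\frac1{\sqrt{nR}}\qquad\text{for }\varphi\in\{\psi,\ (\psi-\mu\psi)^2\}. \tag{11}
$$
From now on $\mathbf E$ includes $\mathbf E_w$. By (7), (10) and (11),
$$
\mathbf E|\hat\nu^LF-b^mF|\lesssim\sqrt{R/n}+\sum_i\mathbf E|\tau_{i,w}-\beta\psi_{i,w}|. \tag{12}
$$

*Step 5: the choice of $R$.* With $R=2k+1$ and Lemma 6(a), the right side of (12) is $O(n^{-1/(4k+2)})$. In this case $L=4k+2$, so all the averages above have $n^{O(k)}$ terms.

For the other bound, take $R=\min\{m,\max(2k+1,\lceil n^{1/(k+1)}\rceil)\}$ and use Lemma 6(b). Put $V_i=\mathbf E\,\beta(\psi_{i,w}-\mu\psi_{i,w})^2$. Since $\beta_n\le2\mu$, (9) and (11) give $\sum_iV_i\lesssim1$. By concavity of the square root, the sum in (12) is at most a constant times
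$$
\big(n^{-1/(2k+2)}+R^{-1/2}\big)\frac1R\sum_{i=1}^{2R}\sqrt{1+RV_i}\lesssim n^{-1/(2k+2)}+m^{-1/2}.
$$
Also $\sqrt{R/n}\lesssim n^{-k/(2k+2)}\le n^{-1/(2k+2)}$. Use whichever choice of $R$ gives the smaller bound. $\square$

### A.3 From Erasure Scores to Attention Scores

**Lemma 9.** *If $m\ge2k+1$, then $\mathcal R^{\rm att}_k(n,m)\lesssim\rho_k(n,\sqrt m)$.*

*Proof:* The foreground is placed in random order, so we may take $Q$ to be exchangeable. Let $0\le q<m$. Draw independently a mosaic $\mathbf X$, a pure background $\mathbf B\sim b^m$ and a uniform $q$-subset $A\subseteq[m]$. Let $\mathbf W$ agree with $\mathbf X$ on $A$ and with $\mathbf B$ elsewhere. Put
$$
V_q=\frac m{m-q}\sum_jh_j(\mathbf W)\Big(\mathbf 1[j\in A]-\frac qm\Big).
$$
Let $Z'=Z\cap A$ and $l=|Z'|$. Given $(Z,A)$, the law of $\mathbf W$ depends only on $Z'$. So, given $(\mathbf W,Z')$, the set $A$ is uniform among the $q$-sets containing $Z'$, and each $j\notin Z'$ lies in $A$ with probability $(q-l)/(m-l)$. Therefore
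$$
\mathbf E[V_q\mid\mathbf W,Z']=\sum_{j\in Z'}h_j(\mathbf W)-\frac l{m-l}\sum_{j\notin Z'}h_j(\mathbf W).
$$
Let $\kappa_l$ be the mean of the right side when $Z'$ is a uniform $l$-set, filled from the $l$-coordinate marginal of $Q$, and the other positions are background. It does not depend on $q$, and $\kappa_k=\kappa(h)$. Writing $(x)_l$ for the falling factorial,
$$
\mathbf E\,V_q=\sum_{l=0}^k\binom kl\frac{(q)_l\,(m-q)_{k-l}}{(m)_k}\,\kappa_l .
$$
The right side is a polynomial in $q$ of degree at most $k$, and its value at $q=m$ is $\kappa(h)$.

Let $d=\lfloor m/(k+1)\rfloor\ge m/(2k+2)$. Lagrange interpolation at $0,d,\dots,kd$ gives
$$
\kappa(h)=\mathbf E\sum_{i=0}^k\lambda_iV_{id},\qquad|\lambda_i|\le(2k+2)^k,\qquad|V_{id}|\le k+1 .
$$
Average $\sum_i\lambda_iV_{id}$ over one batch of mosaics $\mathbf X$, with independent sets $A$, and regard the result as a function $F(\mathbf B)$. Then $|F|\lesssim1$. Moreover, $b^mF$ is a mean of bounded i.i.d. variables with expectation $\kappa(h)$, so $\mathbf E|b^mF-\kappa(h)|\lesssim n^{-1/2}$.

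Estimate $b^mF$ from fresh mosaics by Lemma 8, after rescaling. Then use (1), estimating its last term by a sample mean. $\square$

*Proof of Corollary 2:* Split each class into $K$ groups and apply Theorem 1 to each group. By Markov's inequality, each estimate is within four times the risk bound with probability at least $3/4$. By Hoeffding's inequality, their median fails to be so with probability at most $e^{-K/8}$. Take a union bound over classes and models, and select the model with the largest estimated value. $\square$

### A.4 Lower Bounds

We use Le Cam's two-point argument. Suppose two data models have mosaic laws with $\chi^2(P'\|P)\le1/(2n)$. Their $n$-fold products have $\chi^2$-divergence at most $e^{1/2}-1$, and hence total variation distance at most $1/2$. If a quantity differs by $\varepsilon$ between the two models, every estimator then has mean error at least $\varepsilon/4$ in one of them.

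Take $\mathcal X=\{0,1\}$, write $|x|$ for the number of ones in a mosaic $x$, and fix
$$
h_j(x)=\mathbf 1[x_j=1,\ |x|=1].
$$
By (1), if $\kappa(h)$ differs by $\gtrsim\varepsilon$ between two models at total variation distance $O(\varepsilon^2)$, then so does $\theta(h)$, for small $\varepsilon$.

**Lemma 10.** *For $m\ge2k+1$, both risks are $\gtrsim n^{-1/(2k+2)}$.*

*Proof:* In the first model $P$, all segments, foreground included, are i.i.d. Bernoulli$(p)$ with $p=1/m$. Here $\kappa(h)=0$.

For the second model $P'$, draw $x\sim P$ and flag each of its ones independently with probability $\varepsilon$. Condition on there being at most $k$ flags. Let $Z$ consist of the flagged positions, padded to size $k$ uniformly at random. Given the flags, the unflagged segments are i.i.d. Bernoulli$(p')$ with $1-p'=(1-p)/(1-p\varepsilon)$. So Assumption 1 holds.

Let $u(x)\le(\varepsilon|x|)^{k+1}$ be the probability of more than $k$ flags given $x$. Then $dP'/dP=(1-u)/(1-Pu)$. Each moment of $|x|$ under $P$ is bounded uniformly in $m$, so $\chi^2(P'\|P)\lesssim\varepsilon^{2k+2}$ for small $\varepsilon$.

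Consider $\kappa(h)$ in the second model. With no flag, $Z$ is independent of $x$ and the contribution is zero. With two or more flags, $h=0$. So $\kappa(h)$ is the probability that $x$ has a single one and that it is flagged. This is at least $\varepsilon(1-p)^{m-1}\ge\varepsilon/e$.

For $F=\mathbf 1[|x|=0]$, the erasure scores differ by $(1-p)^m\big((1-p\varepsilon)^{-m}-1\big)\ge\varepsilon/4$. Take $\varepsilon$ to be a small constant times $n^{-1/(2k+2)}$. $\square$

**Lemma 11.** *For $m\ge2k+1$,*
$$
\mathcal R^{\rm att}_k\gtrsim\min\{n^{-1/(4k+2)},m^{-1}\},\qquad\mathcal R^{\rm era}_k\gtrsim\min\{n^{-1/(4k+2)},m^{-1/2}\}.
$$
*For $k<m\le2k$, both risks are $\gtrsim1$.*

*Proof:* Let $p\in\{1/m,1/2\}$, and let $\eta>0$ be at most a small constant. Put
$$
\delta=\eta p/m,\qquad\varepsilon=\eta\sqrt{p/m},\qquad p_s=p+s\delta,\qquad b_s=\text{Bernoulli}(p_s)\quad(0\le s\le1).
$$
The signed measure $\zeta=b_1-b_0$ has total mass zero, and $|\zeta/b_s|\le2\eta/m$.

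*The two models.* Let $\operatorname{Sym}$ average over permutations of the coordinates. Let $c_j=\binom kj\frac{(2k-j)!}{(2k)!}$, so that $c_0=1$ and $c_1=1/2$. For $s\in\{0,1\}$, define
$$
Q_s=\sum_{j=0}^k(-1)^{sj}c_j\,(m)_j\operatorname{Sym}\big(\zeta^j\otimes b_s^{k-j}\big).
$$
This measure has total mass one. Its density with respect to $b_s^k$ is
$$
D_s(x)=1+(-1)^s\frac m{2k}\sum_{i=1}^k\frac{\zeta(x_i)}{b_s(x_i)}+O(\eta^2)\ \ge\ \frac12 . \tag{13}
$$
So $(b_s,Q_s)$ is a valid data model. Let $P_s$ be its mosaic law.

*Their distance.* Put $\Phi(s)=b_s^m$. Its derivatives are $\Phi^{(j)}(s)=(m)_j\operatorname{Sym}(\zeta^j\otimes b_s^{m-j})$, so $P_s=\sum_{j\le k}(-1)^{sj}c_j\Phi^{(j)}(s)$. The classical Hermite–Obreschkoff formula now reads
$$
P_1-P_0=(-1)^k\int_0^1W(s)\,\Phi^{(2k+1)}(s)\,ds,\qquad W(s)=\frac{s^k(1-s)^k}{(2k)!}. \tag{14}
$$
To verify it, integrate by parts $2k+1$ times. Use that $W^{(i)}(0)=0$ for $i<k$, that $W^{(2k-j)}(0)=(-1)^{k-j}c_j$ for $j\le k$, and that $W^{(i)}(1)=(-1)^iW^{(i)}(0)$.

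If $m\le2k$, then $\Phi^{(2k+1)}=0$, and so $P_0=P_1$. Otherwise, with $r=2k+1$, orthogonality gives
$$
\sum_x\frac{\Phi^{(r)}(s)(x)^2}{\Phi(s)(x)}=(r!)^2\binom mr\Big(\frac{\delta^2}{p_s(1-p_s)}\Big)^r\lesssim\varepsilon^{2r}.
$$
By (13), $P_1\ge\Phi(1)/2\ge\frac12(1+2\eta/m)^{-m}\Phi(s)\gtrsim\Phi(s)$. So (14) and the Cauchy–Schwarz inequality give
$$
\chi^2(P_0\|P_1)\lesssim\varepsilon^{4k+2}.
$$

*The attention gap.* Take $p=1/m$, so that $\varepsilon=\eta/m$. In model $s$,
$$
\kappa(h)=k\,p_s(1-p_s)^{m-1}\big[D_s(1,0,\dots,0)-D_s(0,\dots,0)\big].
$$
The factor before the bracket is $\asymp1/m$. By (13), the bracket equals
$$
(-1)^s\frac{m\delta}{2k\,p_s(1-p_s)}+O(\eta^2),
$$
which has sign $(-1)^s$ and size $\gtrsim\eta$. The two values of $\kappa(h)$ therefore differ by $\gtrsim\varepsilon$.

*The erasure gap.* Take $p=1/2$, so that $\varepsilon=\eta/\sqrt{2m}$, and let $F=\mathbf 1[|x|>m/2]$. Since $|p_s-\frac12|\le\frac1{2m}$,
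$$
\frac d{ds}\,b_s^mF=\delta m\Pr\big[\operatorname{Bin}(m-1,p_s)=\lfloor m/2\rfloor\big]\gtrsim\delta\sqrt m\asymp\varepsilon .
$$

For $m\le2k$, take $\eta$ to be a small constant. For $m\ge2k+1$, take $\varepsilon$ to be a small constant times $\min\{n^{-1/(4k+2)},\sqrt{p/m}\}$. $\square$

Since $\rho_k(n,x)\le n^{-1/(2k+2)}+\min\{n^{-1/(4k+2)},1/x\}$, Lemmas 10 and 11 give every lower bound in Theorem 1.

### A.5 Crossover Identities and Learning Dynamics

*Proof of Theorem 3:* Let $q_{pc}$ be the number of segments that parent $p$ sends to child $c$, and let $\omega_{pc}$ be their weight. The weights in each child sum to zero. Let $\pi(p)$ be the child that receives the foreground of parent $p$. These variables are independent, with $\Pr[\pi(p)=c]=q_{pc}/m$. Given $\pi$, the children, together with their weights, are independent.

Suppose a child receives no foreground. Its segments are then i.i.d. from $b$ and independent of its shuffled weights, so its $S_c$ has conditional mean zero. By the pigeonhole principle, only bijections $\pi$ contribute to the mean of the product.

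Suppose a child receives exactly one foreground, of weight $\omega$. The child and its foreground position are then distributed as $(\mathbf X,Z)$. Given these, the other $m-1$ weights are uniformly shuffled and sum to $-\omega$. So $S_c(h)$ has conditional mean $\omega\kappa(h)$.

For any attention scores $h^1,\dots,h^r$, it follows that
$$
\mathbf E\prod_cS_c(h^c)=\Big(\sum_{\pi\text{ bijective}}\prod_p\frac{q_{p\pi(p)}\,\omega_{p\pi(p)}}m\Big)\prod_c\kappa(h^c).
$$
The sum is the permanent of $\frac qm(rI-\mathbf 1\mathbf 1^\top)$. This equals $2(q/m)^2$ for $r=2$ and $12(q/m)^3$ for $r=3$. The bounds on $T_2$ and $T_3$ follow from $|S_c|\le r-1$ and $q/m\ge1/(2r-1)$. $\square$

*Proof of the upper bound in Theorem 1(3):* Average $T_2(h,h)$ over disjoint pairs of mosaics, and take the square root of the positive part. This estimates $|\kappa(h)|$ with mean error $O(n^{-1/4})$. Since $\kappa(h)\ge-1/(m-1)$, it estimates $\kappa(h)$ with mean error $O(n^{-1/4}+1/m)$.

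Alternatively, average $T_3(h)$ over disjoint triples and take the real cube root. Since $|x^{1/3}-y^{1/3}|\le2|x-y|^{1/3}$, the mean error is $O(n^{-1/6})$. In either case, finish with (1). $\square$

*Proof of Theorem 4:* By (1), $\kappa=\kappa(\mathbf a^{\boldsymbol u})=(mJ(\boldsymbol u)-1)/(m-1)$. By Theorem 3, $L^{\rm XO}=-\kappa^3$. Hence
$$
-\nabla L^{\rm XO}=\frac{3m}{m-1}\,\kappa^2\,\nabla J .
$$
Along $\boldsymbol u^{\rm sup}$, the value of $\kappa$ starts positive, never decreases and is at most one. Let $\tau$ solve $\tau'=\frac{3m}{m-1}\kappa(\mathbf a^{\boldsymbol u^{\rm sup}(\tau)})^2$ with $\tau(0)=0$. It satisfies the stated bounds, and $\boldsymbol u^{\rm sup}\circ\tau$ solves the crossover flow. The vector field is locally Lipschitz, so the solution is unique. $\square$

*Proof of Theorem 5:* (1) By Theorem 3 and equation (1), $\mathbf E\,G(\boldsymbol u)=\theta(h^{\boldsymbol u})$. Smoothness allows differentiation under the expectation.

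(2) The parameters enter $G$ through two sums of the form $\sum_j\omega_ja_j\sigma_y(\mathbf g(\mathbf x_j))$ with $|\omega_j|\le1$, one over $\mathbf X$ and one over $\mathbf U_1$. The gradient of such a sum is
$$
\mathbf E_{j\sim\mathbf a}\ \omega_j\big[\nabla\sigma_y(\mathbf g(\mathbf x_j))+\sigma_y(\mathbf g(\mathbf x_j))\nabla\log a_j\big].
$$
Sample one $j$ for each sum. Since $\|\nabla\log a_j\|\le2\Gamma$, the bracket has norm at most $3\Gamma$. The resulting estimate has norm at most $3\Gamma(\frac1m+\frac9{2\kappa_0})\le15\Gamma/\kappa_0$.

(3) Let $\hat\kappa_0$ be the square root of the positive part of the sample mean of $T_2(h^0,h^0)$. Since $|\sqrt{x_+}-\kappa_0|\le|x-\kappa_0^2|/\kappa_0$, its mean error is $O(\kappa_0^{-1}n^{-1/2})$.

Let $A$ be the sample mean of $T_2(h,h^0)$, and let $\hat\kappa$ minimise $|A-\hat\kappa_0x|$ over $x\in[-1,1]$. Comparing with $x=\kappa(h)$ gives
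$$
\kappa_0|\hat\kappa-\kappa(h)|\le2|\hat\kappa_0-\kappa_0|+2|A-\kappa_0\kappa(h)|.
$$
Take expectations and use equation (1). $\square$
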